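# A Round Hierarchy for Public-Coin Proofs in Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An AM distribution tester has sample access to an unknown distribution and exchanges messages with an untrusted prover, to whom it sends only random bits. Chiesa and Gur (ITCS 2018) showed that such a prover reduces the complexity of testing at most quadratically, however many rounds are used. They asked whether there is a round hierarchy inside this quadratic range.

We show that there is, and that any single message can account for the whole range, up to a logarithmic factor. For every constant $k\ge1$ we construct an explicit property, over a domain of size $t^{\Theta(k)}$, that has a $(k+1)$-message AM distribution tester with communication $O(t\log t)$ and $O(t)$ samples, for constant proximity. Every $k$-message AM distribution tester for it, with proximity $1/10$, needs $\Omega(t^2\log t)$ bits of communication or as many samples. Up to a constant factor, this is the cost of testing the property with no prover. The same argument shows that, for promise problems in the query model, the quadratic cost of Babai–Moran round reduction is nearly optimal at every constant level where that reduction applies.

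**Keywords:** distribution testing; Arthur–Merlin games; round complexity

## 1 Introduction

A distribution tester [GR11; BFRSW00] receives independent samples from a distribution $\mathcal D$ over a large domain. It must tell whether $\mathcal D$ has a property $\Pi$ or is $\varepsilon$-far from $\Pi$ in total variation distance. Since this often takes many samples, Chiesa and Gur [CG18] proposed giving the tester the help of an untrusted prover who knows $\mathcal D$. The complexity of such a proof system is the sum of its communication complexity $\mathsf c$ and its sample complexity $\mathsf s$. Later works designed protocols for all label-invariant properties, with private coins [HR22] and with public coins [Her24].

Public-coin proof systems, called *AM distribution testers*, obey an unusual limitation. If testing $\Pi$ without a prover takes $\mathsf s_\Pi$ samples, then every AM distribution tester satisfies $\mathsf c\cdot\mathsf s=\Omega(\mathsf s_\Pi)$, regardless of its number of rounds [CG18, Lemma 6.6]. The optimal complexities for one message, two messages, three messages and so on therefore all lie between $\Omega(\sqrt{\mathsf s_\Pi})$ and $\mathsf s_\Pi$.

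Directly after stating this lemma, Chiesa and Gur ask whether there is a round hierarchy in this narrow range. In this work we prove such a hierarchy, with essentially the largest gap that their lemma permits.

### 1.1 A round hierarchy for AM distribution testers

We count individual messages, and the prover always speaks last. Thus one message is an MA proof, two messages are a random challenge and a reply, and so on. In the introduction we fix $\varepsilon=1/10$. Throughout, asymptotic notation may hide factors that depend on $k$.

**Theorem 1.1** (informal; see Theorem 3.1)**.** *For every constant $k\ge1$ and infinitely many $t$, there is an explicit property $\Pi$ of distributions over a domain of size $t^{\Theta(k)}$ such that:*

1. *$\Pi$ has a $(k+1)$-message AM distribution tester with $\mathsf c=O(t\log t)$ and $\mathsf s=O(t)$; yet*
2. *every $k$-message AM distribution tester for $\Pi$ has $\mathsf c=\Omega(t^2\log t)$ or $\mathsf s=\Omega(t^2\log t)$.*

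Together with the lemma of [CG18], the two items give $\mathsf s_\Pi=\Theta(t^2\log t)$. Hence $k$ messages save only a constant factor over having no prover. With one more message, the bound $\mathsf c\cdot\mathsf s=\Omega(\mathsf s_\Pi)$ is attained up to a constant factor, and the complexity falls to $\tilde O(\sqrt{\mathsf s_\Pi})$.

The theorem places no promise on the input, and its lower bound allows two-sided error and unbounded computation. Its lowest level, $k=1$, separates MA from AM distribution testers, a question also raised in [CG18] (see also [DDTZ26, footnote 3]). The property is designed for the separation, and the complexities are $n^{\Theta(1/k)}$ in terms of the domain size $n$. We do not know whether natural properties behave in the same way.

### 1.2 Round reduction in the query model

Babai and Moran [BM88] remove a message from a constant-round public-coin protocol with at least three messages by exchanging two adjacent moves. This squares the communication. Our proof shows that this cost is nearly necessary at each level.

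**Theorem 1.2** (informal; see Theorem 5.1)**.** *For every constant $k\ge1$ and infinitely many $t$, there is a promise problem on $t^{\Theta(k)}$ bits that has a $(k+1)$-message public-coin protocol with communication $O(t\log t)$ and one query. Every $k$-message public-coin protocol for it with at most $t^8$ queries has communication $\Omega(t^2\log t)$.*

Quadratic lower bounds for the basic black-box exchange, of MA for AM, are due to Diehl [Die07] and Watson [Wat20].

### 1.3 Comparison with earlier hierarchy theorems

The closest earlier result is the hierarchy of Gur and Rothblum [GR17] for interactive proofs of proximity for *functions*. Table 1 lists it together with related separations.

| Model | Separates | Gap |
|---|---|---|
| Interactive proofs relative to an oracle [AGH90] | $f(n)$ from $o(f(n))$ rounds | superpolynomial |
| Proofs of proximity for functions [GR17] | $O(r^2)$ from $r$ rounds | polynomial |
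| Proofs of proximity for functions [GLR18] | two messages from one | exponential |
| AM distribution testers (this work) | $k+1$ from $k$ messages, for each constant $k$ | nearly quadratic, where quadratic is the maximum |

Table 1: Separations between numbers of rounds.

Huang [Hua26] recently separated consecutive numbers of messages in Merlin–Arthur communication. There the prover speaks once, and the messages being counted pass between two verifiers.

The lower bound of [GR17] first collapses the interaction by round reduction. That approach cannot give Theorem 1.1, since a single reduction step may use up the entire quadratic range.

### 1.4 Techniques

#### 1.4.1 Upper bound

The property is built on a graph with $r=\lfloor k/2\rfloor+1$ layers of $\Theta(t)$ nodes each, in which consecutive layers are completely connected. Each node is labeled by a vector of polynomials of degree $\Theta(t)$. A child's label encodes one evaluation from each parent, together with fresh randomness. This is the packed secret sharing of Franklin and Yung [FY92], iterated across the layers. A sample names a bottom node and an evaluation point, and gives a random affine equation satisfied by that evaluation.

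The tester walks down a random path, asks for the labels along it, and checks the last label against a sample. Since paths share nodes, there are only $O(t)$ bottom nodes, so $O(t)$ samples suffice for every constant $k$.

#### 1.4.2 Lower bound

**No-instances with many explanations.** A no-instance prescribes only a secret hash value for each bottom evaluation, so many evaluations fit its samples. The idea of pitting single values against hidden colorings of all values comes from monotone lifting [RM99]. Our hash is an inner product with a secret vector of polynomials. Hash values are then polynomials themselves, and a false claim at the top of the graph propagates downward as in the sumcheck protocol [LFKN92].

**What a message reveals.** The cheating prover imitates the honest prover on a random yes-instance. We track what the messages reveal by a density-restoring partition, as in query-to-communication lifting [GLMWZ16; GPW17]. The revealed objects in our setting are residues of labels modulo arbitrary polynomials. With $o(t^2\log t)$ bits, the prover can reveal only $o(t)$ labels in full.

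**One layer per reply.** After its reply to the $j$-th challenge, the cheating prover ensures that everything revealed below layer $j$ agrees with the secret hash values. Each newly revealed label in layer $j+1$ constrains each label in layer $j$ at one point. There are few such points, so the unrevealed labels of layer $j$ have enough freedom to absorb them. That layer is then abandoned. A $k$-message tester issues only $r-1$ challenges, so the bottom layer stays correct.

We establish this invariant by planting the required hash values and showing that their distribution hardly changes (cf. [AC08; Pan08]). The relevant second moment is controlled by the greatest common divisors of differences of labels, and density makes these divisors trivial with high probability.

### 1.5 Organization

Section 2 contains preliminaries. Section 3 defines the property and proves the upper bound. Section 4 proves the lower bound, and Section 5 adapts it to the query model.

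## 2 Preliminaries

Logarithms are in base 2 unless a base is shown.

**AM distribution testers.** We use the model of [CG18]. The tester's messages are fresh random bits. After the interaction it draws samples, may toss private coins, and decides. If $\mathcal D\in\Pi$, some prover must make it accept with probability at least $2/3$. If $d_{\mathsf{TV}}(\mathcal D,\Pi)\ge\varepsilon$, no prover may make it accept with probability above $1/3$. A *$k$-message* tester exchanges at most $k$ messages. We may assume that the prover speaks last, since a final random message can be replaced by private coins.

The following result is used only to interpret our bounds.

**Theorem 2.1** ([CG18, Lemma 6.6])**.** *An AM distribution tester with communication complexity $\mathsf c\ge1$, sample complexity $\mathsf s$, and any number of messages can be emulated without a prover using $O(\mathsf c\cdot\mathsf s)$ samples.*

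**Second moments.** If a distribution $P$ has density $\mathcal L$ with respect to a distribution $Q$, then the Cauchy–Schwarz inequality gives
$$d_{\mathsf{TV}}(P,Q)\le\tfrac12\sqrt{\mathbb E_Q[\mathcal L^2]-1}.\tag{1}$$

**Forms.** For a field $\mathbb F$, let $R_m$ be the $(m+1)$-dimensional space of homogeneous polynomials, or *forms*, of degree $m$ in two variables $\xi,\zeta$. For $w\in\mathbb F$ we write $f(w):=f(w,1)$ and $P_w:=\xi-w\zeta$. Thus $f(w)=0$ if and only if $P_w\mid f$. The multiples of a nonzero form of degree $a\le m+1$ have codimension $a$ in $R_m$. Evaluation and divisibility apply to vectors entrywise, and $\langle G,W\rangle:=\sum_iG_iW_i$.

The following classical fact is proved in Appendix A.

**Proposition 2.2.** *Let $m\le d$, let $W\in R_m^\ell$ be nonzero, and let $f$ be the greatest common divisor of its entries. Then $\{\langle G,W\rangle:G\in R_d^\ell\}$ has codimension $\deg f$ in $R_{d+m}$.*

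## 3 The property and its $(k+1)$-message tester

**Theorem 3.1.** *Fix $k\ge1$ and let $r:=\lfloor k/2\rfloor+1$. For every power of two $t\ge2$ there is a property $\Pi_{k,t}$ of distributions over a domain of size $\Theta(t^{2+1080r})$ such that:*

1. *$\Pi_{k,t}$ has a $(k+1)$-message AM distribution tester with communication complexity $O(t\log(t)/\varepsilon^2)$ and sample complexity $O(t/\varepsilon^3)$; and*
2. *every $k$-message AM distribution tester for $\Pi_{k,t}$ with $\varepsilon=1/10$ has communication complexity $\Omega(t^2\log t)$ or sample complexity $\Omega(t^2\log t)$.*

We define the property in Section 3.1, prove Item 1 in Section 3.2, and prove Item 2 in Section 4. We have not optimized the constants.

### 3.1 The property

**Parameters.** Let $\kappa$ be the least power of two that is at least $20r$. Set
$$B_i:=\kappa^it\ \ (0\le i\le r),\qquad B_{r+1}:=64B_{r-1},\qquad N:=B_rB_{r+1},\qquad q:=N^4,\qquad \ell:=135.$$
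Note that $N=\Theta(t^2)$. Let $\mathbb F$ be the field of size $q$, which has characteristic 2. Fix disjoint sets $L_0,\dots,L_{r+1}\subseteq\mathbb F$ with $|L_i|=B_i$.

The *nodes* are the elements of the *layers* $L_1,\dots,L_r$, with $L_1$ on top. There are at most $N$ nodes. For $2\le i\le r$, every pair $(u,v)\in L_{i-1}\times L_i$ is an *edge*, with parent $u$ and child $v$. For a node $v\in L_i$, put
$$d_v:=B_{i-1},\qquad Z_v:=\prod_{u\in L_{i-1}}P_u\in R_{d_v}.$$

**Labels.** A *label* of $v\in L_i$ is a vector $X_v\in R_{2d_v}^{i\ell}$ whose last $\ell$ entries are divisible by $Z_v$. We call these $\ell$ entries its *fresh part*. The labels at the ends of an edge $(u,v)$ are *consistent* if
$$X_v(u)=(X_u(v),0^\ell).$$
Let $\mathcal X$ be the vector space of labelings $X=(X_v)_v$ that are consistent on every edge.

**The domain.** A *location* is a pair $z=(v,b)\in L_r\times L_{r+1}$, so there are $N$ locations. For any family $X$ indexed by nodes we write $X(z):=X_v(b)$. For a labeling this value lies in $\Sigma:=\mathbb F^{r\ell}$.

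The domain consists of the triples $(v,b,\varphi)$ in which $(v,b)$ is a location and $\varphi\colon\Sigma\to\mathbb F_2$ is an $\mathbb F_2$-affine function. Its size is $2Nq^{r\ell}=\Theta(t^{2+1080r})$. For a distribution $\mathcal D$ on this domain, let $\mathcal D(v)$ be the marginal probability of $v$, and let $\mathcal D_v$ be the conditional distribution of $(b,\varphi)$ given $v$. If $\mathcal D(v)=0$, let $\mathcal D_v$ output a fixed $b$ and $\varphi=0$.

**Construction 3.2** (the path game on $\mathcal D$)**.**

1. *Start.* If $k$ is odd, the tester sends a uniform $v_1\in L_1$. If $k$ is even, $v_1$ is a fixed node of $L_1$.
2. *Descend.* For $i=1,\dots,r$, the prover sends a label $X_{v_i}$ of $v_i$. If $i<r$, the tester replies with a uniform $v_{i+1}\in L_{i+1}$.
3. *Check.* Draw $(b,\varphi)\sim\mathcal D_{v_r}$. The prover wins if consecutive labels are consistent and $\varphi(X_{v_r}(b))=0$.

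For both parities of $k$, the game has $k+1$ messages and $v_r$ is uniform in $L_r$. Let $\operatorname{val}(\mathcal D)$ be the optimal winning probability, and define
$$\Pi_{k,t}:=\{\mathcal D:\operatorname{val}(\mathcal D)\ge3/4\}.$$

### 3.2 Proof of the upper bound

The tester plays the path game. Two points need care: it cannot sample $\mathcal D_{v_r}$ directly, and distance from the property must imply a gap in value. Both are handled by replacing $\varphi$ with the zero function, which passes every check.

Consider the following basic test. Play Steps 1 and 2, and draw $s_0:=\lceil2B_r/\varepsilon\rceil$ samples. Perform Step 3 with the first sample whose node is $v_r$, or with $\varphi=0$ if there is none.

This is exactly the path game on the distribution $\mathcal D'$ that draws $(v,b,\varphi)\sim\mathcal D$ and replaces $\varphi$ by $0$ with probability $(1-\mathcal D(v))^{s_0}$. We have
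$$d_{\mathsf{TV}}(\mathcal D,\mathcal D')\le\sum_v\mathcal D(v)(1-\mathcal D(v))^{s_0}\le B_r/s_0\le\varepsilon/2.$$

- *Completeness.* If $\mathcal D\in\Pi_{k,t}$, then $\operatorname{val}(\mathcal D')\ge\operatorname{val}(\mathcal D)\ge3/4$.
- *Soundness.* Suppose that $d_{\mathsf{TV}}(\mathcal D,\Pi_{k,t})\ge\varepsilon$. Obtain $\mathcal D''$ from $\mathcal D'$ by replacing $\varphi$ with $0$ with probability $\varepsilon/4$. Then $\mathcal D''\notin\Pi_{k,t}$. A consistent next label always exists, so we may assume that an optimal prover loses only through the check on $\varphi$. Hence
$$(1-\varepsilon/4)(1-\operatorname{val}(\mathcal D'))=1-\operatorname{val}(\mathcal D'')>1/4,$$
and so $\operatorname{val}(\mathcal D')<3/4-\varepsilon/16$.

The tester runs $O(1/\varepsilon^2)$ copies of the basic test in parallel, with independent coins and samples. It accepts if at least a $3/4-\varepsilon/32$ fraction of them are won.

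The Chernoff bound applies even to a prover that correlates the copies. Indeed, for $\lambda\ge0$ the optimal value of $\mathbb E[\exp(\lambda\cdot\#\text{wins})]$ factors over the copies, by backward induction on the game tree. Each copy communicates $O(t\log t)$ bits and draws $O(t/\varepsilon)$ samples. This proves Item 1. ∎

## 4 A lower bound for $k$ messages

Item 2 of Theorem 3.1 follows from the next lemma.

**Lemma 4.1.** *No $k$-message AM distribution tester for $\Pi_{k,t}$ with $\varepsilon=1/10$ satisfies both*
$$\mathsf c+3\le\frac{t^2\log q}{10^4\,r\,2^r}\qquad\text{and}\qquad\mathsf s\le\frac{N\log q}{12}.$$

Section 4.1 defines the hard instances. Sections 4.2 and 4.3 describe the information in a transcript. Section 4.4 attaches a random instance to each honest transcript, and shows that a reply to a challenge hardly changes its distribution. Section 4.5 shows that the samples of this instance look honest. Section 4.6 combines these facts into a cheating prover.

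### 4.1 The hard instances

**Yes-instances.** For $X\in\mathcal X$, the distribution $\mathcal D^X$ outputs a uniform location $z$ and a uniform affine function $\varphi$ subject to $\varphi(X(z))=0$. Its value is $1$, so $\mathcal D^X\in\Pi_{k,t}$.

**Keys and tags.** A *seed* is a family $\Lambda=(\Lambda_v)_v$ with $\Lambda_v\in R_{d_v}^{i\ell}$ for $v\in L_i$, such that on every edge $(u,v)$ the first $(i-1)\ell$ entries of $\Lambda_v(u)$ equal $\Lambda_u(v)$. By interpolation, a family that satisfies these conditions on the first few layers extends to a seed.

A *key* is a pair $(\Lambda,H)$, where $\Lambda$ is a seed and $H$ consists of an $\mathbb F_2$-linear map $H_z\colon\Sigma\to\mathbb F$ for every location $z$.

Let $\mathcal Y$ be the space of families $Y=(Y_v)_v$ with $Y_v\in R_{3d_v}$ and $Y_v(u)=Y_u(v)$ on every edge. A *tag* is a pair $(Y,y)\in\mathcal Y\times\mathbb F^N$, where $y$ is indexed by locations. A key maps labelings to tags by
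$$h(X):=\big(\langle\Lambda,X\rangle,\ (H_zX(z))_z\big),\qquad\text{where }\langle\Lambda,X\rangle_v:=\langle\Lambda_v,X_v\rangle.$$
This expression is additive in $X$ and additive in the key.

**No-instances.** A *secret* $\omega=(\Lambda,H,Y,y)$ is a key together with a tag. The distribution $\mathcal D^\omega$ chooses a uniform location $z$ and uniform $\beta,\gamma\in\mathbb F$. It outputs $z$ and the function
$$\varphi(x):=\operatorname{Tr}\big(\gamma\cdot(Y(z)-\langle\Lambda(z),x\rangle)\big)+\operatorname{Tr}\big(\beta\cdot(y_z-H_zx)\big),\tag{2}$$
where $\operatorname{Tr}\colon\mathbb F\to\mathbb F_2$ is the trace. The first term will make the instance far from the property, and the second will hide the first.

Call a node $u\in L_1$ *false* if $Z_u\nmid Y_u$.

**Claim 4.2.** *If the starting node $v_1$ is false with probability at least $0.99$, then $d_{\mathsf{TV}}(\mathcal D^\omega,\Pi_{k,t})\ge1/10$.*

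*Proof.* Consider a prover that sends consistent labels, and put $E_v:=Y_v-\langle\Lambda_v,X_v\rangle$ for the nodes on the path. If $v_1$ is false then $E_{v_1}\ne0$, because $Z_{v_1}$ divides $X_{v_1}$. Consistency gives $E_{v_{i+1}}(v_i)=E_{v_i}(v_{i+1})$. A nonzero $E_{v_i}$ vanishes on at most a $3B_{i-1}/B_{i+1}$ fraction of $L_{i+1}$. Therefore
$$\Pr[E_{v_r}(b)=0]\le0.01+3r/\kappa^2+3/64<0.1.\tag{3}$$
When $E_{v_r}(b)\ne0$, the choice of $\gamma$ makes $\varphi(X_{v_r}(b))$ a uniform bit. Hence $\operatorname{val}(\mathcal D^\omega)\le0.55$.

Since the node in $\mathcal D^\omega$ is uniform, the triangle inequality shows that every $\mathcal D'$ satisfies
$$\operatorname{val}(\mathcal D')-\operatorname{val}(\mathcal D^\omega)\le\mathbb E_{v\in L_r}\big[d_{\mathsf{TV}}(\mathcal D'_v,\mathcal D^\omega_v)\big]\le2d_{\mathsf{TV}}(\mathcal D',\mathcal D^\omega).$$
For $\mathcal D'\in\Pi_{k,t}$ the left side is at least $0.2$. ∎

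### 4.2 States

A state records, for each node, a form modulo which its label has been revealed. The value of a label at a parent is accounted for at that parent, so such points need separate treatment.

**Flat forms.** Fix a node $v\in L_i$ and a nonzero form $g$. A form $f\in R_m$ is *$g$-flat* (at $v$) if, for every irreducible factor $P$ of $g$, with multiplicity $\mu$:

- if $P=P_u$ for some $u\in L_{i-1}$, then $P^{\mu+1}$ divides $f-f(u)\zeta^m$;
- otherwise, $P^\mu$ divides $f$.

Factors are taken up to scalars, and a vector is flat if all its entries are. Let $g\mid g'$. We use three facts.

- **(F1)** The $g'$-flat forms in $R_m$ are a subspace of the $g$-flat forms, of codimension at most $\deg g'-\deg g$.
- **(F2)** A form $Z_vW$ is $g$-flat if and only if $g\mid W$.
- **(F3)** If $m\ge d_v+\deg g'$ and $f\in R_m$ is $g$-flat, then $f-Z_vgW$ is $g'$-flat for some $W\in R_{m-d_v-\deg g}$.

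The first two are immediate from the definition. For the third, consider the map $W\mapsto Z_vgW$ into the quotient of the $g$-flat forms by the $g'$-flat forms. By (F2) its kernel consists of the multiples of $g'/g$, so its rank is $\deg g'-\deg g$. By (F1) it is onto.

**Definition 4.3.** A *state* is a family $\sigma=(\sigma_v)_v$ of nonzero forms, one per node. Its *size* is $|\sigma|:=\sum_v\deg\sigma_v$. Its *closure* $(g_v)_v$ is defined from the bottom layer upward by the following rules.

- The form $g_u$ is $\sigma_u$ times the product of $P_v$ over all exposed edges $(u,v)$.
- A node $v$ is *full* if $\deg g_v>d_v/2$.
- An edge $(u,v)$ is *exposed* if $v$ is full or $P_u\mid g_v$.

A location $(v,b)$ is *fixed* if $v$ is full or $P_b\mid g_v$. A form or vector *vanishes on $\sigma$ at $v$* if it is zero (when $v$ is full) or $g_v$-flat (when $v$ is not full). We let $K_\sigma\subseteq\mathcal X$ be the subspace of labelings that vanish on $\sigma$ at every node.

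The definition gives a fourth fact.

- **(F4)** If $f$ vanishes on $\sigma$ at $u$, and $(u,w)$ is an exposed edge or a fixed location, then $f(w)=0$.

Write $\sigma\mid\sigma'$ if $\sigma_v\mid\sigma'_v$ for all $v$. In this case, induction from the bottom layer shows that the closures satisfy
$$g_v\cdot(\sigma'_v/\sigma_v)\ \big|\ g'_v.\tag{4}$$
Consequently full nodes stay full, fixed locations stay fixed, and vanishing on $\sigma'$ implies vanishing on $\sigma$. In particular $K_{\sigma'}\subseteq K_\sigma$.

Call $\sigma$ *small* if $|\sigma|\le t^2/(100\cdot2^r)$.

**Claim 4.4.** *A small state has at most $t/100$ full nodes in each layer.*

*Proof.* At most $2\deg g_v$ exposed edges enter a node $v$. So the sums $D_i:=\sum_{v\in L_i}\deg g_v$ satisfy $D_i\le\sum_{v\in L_i}\deg\sigma_v+2D_{i+1}$, with $D_{r+1}:=0$. This gives $D_i\le2^{r-1}|\sigma|$. Each full node contributes more than $t/2$ to $D_i$. ∎

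For a node $v$ that is not full, put $m_v:=d_v-\deg g_v\ge d_v/2$. By (F2), the fresh part at $v$ of any $\Delta\in K_\sigma$ has the form
$$Z_v\,g_v\,W_v\qquad\text{with }W_v\in R_{m_v}^\ell.\tag{5}$$

**Claim 4.5.** *If $\Delta$ is uniform in $K_\sigma$, then the vectors $W_v$ are uniform and independent.*

*Proof.* Choose $\Delta$ layer by layer from the top. If $v$ is full, all edges into it are exposed. By (F4) its parents prescribe zero values, so $\Delta_v=0$ is admissible and is the only choice.

If $v\in L_i$ is not full, each entry of $\Delta_v$ must be a $g_v$-flat form of degree $2d_v$ with prescribed values on $L_{i-1}$. For fresh entries these values are zero. Such a form exists: interpolate, and then apply (F3) to $1\mid g_v$. By (F2), the admissible forms are a coset of $Z_vg_vR_{m_v}$.

The number of choices never depends on the earlier choices. Uniform choices therefore generate the uniform distribution on $K_\sigma$. ∎

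**Claim 4.6.** *If $\Delta\in K_\sigma$ and $\Lambda$ is a seed, then $\langle\Lambda,\Delta\rangle$ vanishes on $\sigma$ at every node.*

*Proof.* The only nontrivial case is a node $v\in L_i$ that is not full, together with a factor $P_u$ of $g_v$, of multiplicity $\mu\ge1$, where $u\in L_{i-1}$. Here $\Delta_v(u)=0$. For $i=1$ this holds by the definition of a label, and for $i>1$ it follows from (F4), since $(u,v)$ is exposed. Flatness now gives $P_u^{\mu+1}\mid\Delta_v$, and hence $P_u^{\mu+1}\mid\langle\Lambda_v,\Delta_v\rangle$. ∎

### 4.3 Dense sets of labelings

We now adapt the density-restoring partition of [GLMWZ16; GPW17] to states. For a nonempty set $A$ contained in a coset of $K_\sigma$, define
$$\Phi(A,\sigma):=|\sigma|+\log_q\big(|K_\sigma|/|A|\big)\ \ge\ |\sigma|.$$
The pair $(A,\sigma)$ is *dense* if, whenever $\sigma\mid\sigma'$, every coset $C$ of $K_{\sigma'}$ satisfies
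$$\frac{|A\cap C|}{|A|}\le q^{|\sigma'|-|\sigma|}\cdot\frac{|K_{\sigma'}|}{|K_\sigma|}.\tag{6}$$
For nonempty $A\cap C$, this says that $\Phi(A\cap C,\sigma')\ge\Phi(A,\sigma)$.

**Claim 4.7.** *Every nonempty subset $A$ of a coset of $K_\sigma$ can be partitioned into sets $A'$, each with a state $\sigma'$, such that $\sigma\mid\sigma'$ and $(A',\sigma')$ is dense. Moreover, the part containing a uniform element of $A$ satisfies*
$$\mathbb E[\Phi(A',\sigma')]\le\Phi(A,\sigma)+2/\log q.$$

*Proof.* Start with $S:=A$. Among all states $\sigma'$ with $\sigma\mid\sigma'$, and all cosets $C$ of $K_{\sigma'}$ that meet $S$, choose a pair minimizing $\Phi(S\cap C,\sigma')$. A minimum exists because $\Phi\ge|\sigma'|$. Make $S\cap C$ a part, remove it from $S$, and repeat.

By minimality each part is dense, and its potential is at most $\Phi(S,\sigma)=\Phi(A,\sigma)+\log_q(|A|/|S|)$. The average of the last term is at most $\int_0^1\log_q(1/x)\,dx<2/\log q$. ∎

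The next definition measures how far two labelings agree beyond what the state forces. Let $\Delta\in K_\sigma$, and let $v$ be a node that is not full. With $W_v$ as in (5), let $f_v$ be the greatest common divisor of the entries of $W_v$. If $W_v=0$, let $f_v:=\zeta^{m_v+1}$ instead. Put $a_v:=\deg f_v$, and define the *agreement* $a(\Delta):=\sum_va_v$.

**Lemma 4.8.** *Let $(A,\sigma)$ be dense. Fix $X\in A$, let $X'$ be uniform in $A$, and put $\Delta:=X'-X$. Then*
$$\Pr[a(\Delta)\ge1]\le1/q\qquad\text{and}\qquad\mathbb E\big[q^{131a(\Delta)}\big]\le1+2/q.$$

*Proof.* Fix $a\ge1$ and a possible tuple $(f_v)_v$ of total degree $a$, with $f_v:=1$ at full nodes. Let $K'$ be the subspace of $K_\sigma$ on which $f_v\mid W_v$ for every node $v$ that is not full. By Claim 4.5, $|K'|=q^{-\ell a}|K_\sigma|$.

Let $\sigma'_v:=\sigma_vf_v$. By (4) and (F2), $K'$ contains $K_{\sigma'}$. Summing (6) over the cosets of $K_{\sigma'}$ in $X+K'$ gives $\Pr[\Delta\in K']\le q^{(1-\ell)a}$.

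Up to scalars there are at most $(N(q+1))^a\le q^{2a}$ tuples of total degree $a$. Hence $\Pr[a(\Delta)=a]\le q^{(3-\ell)a}=q^{-132a}$, and both bounds follow. ∎

**Claim 4.9.** *Every $\Delta\in K_\sigma$ satisfies the following.*

1. *If $v$ is not full, then $J_v:=\{\langle G,W_v\rangle:G\in R_{d_v}^\ell\}$ has codimension at most $3a_v$ in $R_{d_v+m_v}$.*
2. *At most $128a(\Delta)$ unfixed locations $z$ have $\Delta(z)=0$.*

*Proof.* If $(v,b)$ is unfixed and $\Delta_v(b)=0$, then $W_v(b)=0$, because $Z_v(b)g_v(b)\ne0$.

If $W_v\ne0$, then the codimension is $a_v$ by Proposition 2.2, and $W_v$ has at most $a_v$ roots. If $W_v=0$, then $a_v=m_v+1>d_v/2$. The codimension is then $d_v+a_v\le3a_v$, and a bottom node $v$ has only $64d_v\le128a_v$ locations. ∎

### 4.4 Planting a secret along a transcript

Suppose, towards a contradiction, that some tester satisfies both bounds of Lemma 4.1. After padding with empty messages, its interaction has the form
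$$\pi_0,\ \rho_1,\ \pi_1,\ \dots,\ \rho_{r-1},\ \pi_{r-1}.$$
Here the $\rho_j$ are the tester's challenges and the $\pi_j$ are the prover's messages. The message $\pi_0$ is absent when $k$ is even. For each $X\in\mathcal X$, fix a deterministic prover that makes the tester accept $\mathcal D^X$ with probability at least $2/3$.

**Construction 4.10** (the honest experiment)**.** Choose $X\in\mathcal X$ uniformly and run the interaction with its prover. Maintain a pair $(A,\sigma)$ with $X\in A$. Initially $A=\mathcal X$ and $\sigma$ is the trivial state $(1)_v$; this pair is dense.

After the message $\pi_j$, restrict $A$ to the labelings that would have produced this message. Partition the result by Claim 4.7, in a fixed way, and let $(A_j,\sigma_j)$ be the part containing $X$. If $k$ is even, let $(A_0,\sigma_0)$ be the initial pair.

The *history* $\tau_j$ consists of all messages and all pairs up to and including $(A_j,\sigma_j)$.

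The challenges are independent of $X$, so given $\tau_j$ the labeling $X$ is uniform in $A_j$. The initial potential is $0$. A message has entropy at most $\mathsf c+1$, so restricting to it raises the expected potential by at most $(\mathsf c+1)/\log q$. With Claim 4.7, this gives $\mathbb E|\sigma_{r-1}|\le r(\mathsf c+3)/\log q$. Sizes never decrease, so Markov's inequality yields
$$\Pr[\sigma_0,\dots,\sigma_{r-1}\text{ are all small}]\ge0.99.\tag{7}$$

**The planted distribution.** Let $V(\sigma,j)$ be the subspace of those $E\in\mathcal Y$ that vanish on $\sigma$ at every node of the layers $j+1,\dots,r$. Given $\tau_j$, we define a subgroup $T_j$ of the tags. If $j=0$ or $\sigma_j$ is small, let
$$T_j:=\Big(\bigcap_{i=0}^jV(\sigma_i,i)\Big)\times\{y:y_z=0\text{ for every }z\text{ fixed by }\sigma_j\}.$$
Otherwise let $T_j:=T_{j-1}$. In both cases $T_j\subseteq T_{j-1}$ for $j\ge1$.

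By Claim 4.6 and (F4), $h(K_{\sigma_j})\subseteq T_j$ for every key. So the coset $h(X)+T_j$ is the same for all $X\in A_j$. Let $\mathcal Q(\tau_j)$ be the distribution of a secret whose key is uniform and whose tag is uniform in this coset.

**Lemma 4.11** (planting)**.** *For $1\le j\le r-1$, every history $\tau_{j-1}$, and every challenge $\rho_j$,*
$$d_{\mathsf{TV}}\Big(\mathbb E\big[\mathcal Q(\tau_j)\mid\tau_{j-1},\rho_j\big],\ \mathcal Q(\tau_{j-1})\Big)\le q^{-1/2}.$$

The proof rests on the following rank bound. This is the step in which one layer is spent on one reply.

**Proposition 4.12.** *Let $1\le j\le r-1$, let $\sigma\mid\sigma'$ with $\sigma'$ small, and let $\Delta\in K_\sigma$. Put $M:=\{\langle\Lambda,\Delta\rangle:\Lambda\text{ is a seed}\}$. Let $V$ be a subspace with $M\subseteq V\subseteq V(\sigma,j-1)$, and let $V':=V\cap V(\sigma',j)$. Then*
$$\dim V/(V'+M)\le3a(\Delta),$$
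*where the agreement is taken with respect to $\sigma$.*

*Proof.* The symbols $g_v$, $m_v$ and $W_v$ refer to $\sigma$. For each node $v$ in the layers $j,\dots,r$, define a subspace $S_v\subseteq R_{3d_v}$ as follows.

- In layer $j$, it consists of the forms that are zero at every $\sigma'$-full node of $L_{j+1}$.
- In the layers $j+1,\dots,r$, it consists of the forms that vanish on $\sigma'$ at $v$.

Let $U_i$ be the set of $E\in V$ with $E_v\in S_v$ throughout the layers $j,\dots,i$. Then $V=U_{j-1}\supseteq U_j\supseteq\dots\supseteq U_r$, and $U_r\subseteq V'$.

Fix $j\le i\le r$, an element $E\in U_{i-1}$, and a node $v\in L_i$. Since $V\subseteq V(\sigma,j-1)$, the form $E_v$ vanishes on $\sigma$ at $v$. If $v$ is $\sigma$-full, then $E_v=0\in S_v$. Otherwise $E_v$ is $g_v$-flat, and we claim that
$$E_v\in S_v+Z_vg_vR_{d_v+m_v}.\tag{8}$$
There are three cases.

- *$i=j$.* Let $w\in L_{j+1}$ be $\sigma'$-full. If $g_v(w)=0$, then $E_v(w)=0$. Otherwise $Z_v(w)g_v(w)\ne0$. By Claim 4.4 there are at most $t/100\le d_v$ such nodes $w$. Interpolation therefore gives $W\in R_{d_v+m_v}$ such that $Z_vg_vW$ agrees with $E_v$ on all of them.
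- *$i>j$ and $v$ is $\sigma'$-full.* Every parent $u$ has $E_u\in S_u$, and hence $E_u(v)=0$. This is the definition of $S_u$ if $i=j+1$, and is (F4) otherwise. So $E_v(u)=0$ for all parents $u$, that is, $Z_v\mid E_v$. By (F2), $Z_vg_v\mid E_v$.
- *$i>j$ and $v$ is not $\sigma'$-full.* Then $\deg g'_v\le d_v/2$, and (8) is (F3).

Now consider the map $E\mapsto(E_v+S_v)_v$ on $U_{i-1}$, where $v$ ranges over the nodes of $L_i$ that are not $\sigma$-full. Its kernel is $U_i$. By (8), its image lies in
$$\bigoplus_v\,(S_v+Z_vg_vR_{d_v+m_v})/S_v.$$

For any vectors $G_v\in R_{d_v}^\ell$, there is a seed that is zero on the layers $1,\dots,i-1$ and has $\Lambda_v=(0,G_v)$ on layer $i$. For this seed, $\langle\Lambda,\Delta\rangle$ is zero above layer $i$, so it belongs to $M\cap U_{i-1}$. At $v$ it equals $Z_vg_v\langle G_v,W_v\rangle$. Hence the image of $M\cap U_{i-1}$ contains
$$\bigoplus_v\,(S_v+Z_vg_vJ_v)/S_v.$$
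By Item 1 of Claim 4.9, it follows that
$$\dim(U_{i-1}+M)-\dim(U_i+M)\le3\sum_{v}a_v,$$
with $v$ ranging over the same nodes of $L_i$. Summing over $i$ proves the proposition. ∎

*Proof of Lemma 4.11.* Write $(A,\sigma):=(A_{j-1},\sigma_{j-1})$ and $T:=T_{j-1}$. Given $\rho_j$, each $X\in A$ determines a history $\tau_j$; denote its subgroup by $T_X\subseteq T$. With respect to $\mathcal Q(\tau_{j-1})$, the distribution $\mathcal Q(\tau_j)$ has density
$$\mathcal L_X(\omega)=[T:T_X]\cdot\mathbf 1\big[(Y,y)\in h(X)+T_X\big].$$
The mixture in the lemma has density $\mathbb E_{X\in A}[\mathcal L_X]$.

Fix $X,X'\in A$ and put $\Delta:=X'-X$. For a uniform key, $h(\Delta)$ is uniform in the subgroup
$$\widetilde M:=M\times\{y:y_z=0\text{ whenever }\Delta(z)=0\}\subseteq T,$$
where $M$ is as in Proposition 4.12. The cosets $h(X)+T_X$ and $h(X')+T_{X'}$ meet exactly when $h(\Delta)\in T_X+T_{X'}$. In that case they share $|T_X\cap T_{X'}|$ elements. Therefore
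$$\begin{aligned}
\mathbb E_\omega[\mathcal L_X\mathcal L_{X'}]&=[T:T_X+T_{X'}]\cdot\Pr\big[h(\Delta)\in T_X+T_{X'}\big]\\
&=[T:T_X+T_{X'}+\widetilde M]\ \le\ [T:T_X+\widetilde M].
\end{aligned}$$

If the new state of $X$ is not small, then $T_X=T$ and the last index is $1$. Otherwise $\sigma$ is small as well, and the index is a product of two factors. The factor for $Y$ is at most $q^{3a(\Delta)}$, by Proposition 4.12. The factor for $y$ is at most $q^{128a(\Delta)}$, by Item 2 of Claim 4.9.

By Lemma 4.8, the second moment of the mixture's density is at most $1+2/q$. The lemma follows from (1). ∎

We also need the first planted distribution to produce no-instances.

**Claim 4.13.** *If $\sigma_0$ is small and $\omega\sim\mathcal Q(\tau_0)$, then the hypothesis of Claim 4.2 holds with probability at least $1-1/N$.*

*Proof.* We have $Y=\langle\Lambda,X\rangle+E$, where $X\in A_0$ and $E$ is uniform in $V(\sigma_0,0)$. So $u\in L_1$ is false exactly when $Z_u\nmid E_u$.

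The layer-by-layer argument of Claim 4.5 applies with degree $3d_v$ in place of $2d_v$. It shows that every choice of top-layer forms vanishing on $\sigma_0$ extends to an element of $V(\sigma_0,0)$. Thus, if $u\in L_1$ is not full, $E_u$ is uniform among the $g_u$-flat forms of degree $3t$.

This space has dimension at least $3t+1-\deg g_u$, by (F1). The multiples of $Z_u$ in it have dimension $2t+1-\deg g_u$, by (F2). Hence, except with probability $B_1q^{-t}\le1/N$, every top node that is not full is false.

If $k$ is even, there are no full nodes. If $k$ is odd, then $v_1$ is uniform, and by Claim 4.4 it is full with probability at most $0.01$. ∎

### 4.5 The samples look honest

**Lemma 4.14.** *Fix a final history $\tau_{r-1}$ whose state is small. The following two distributions are within total variation distance $3/N$:*

- *$\mathsf s$ samples from $\mathcal D^X$, for a uniform $X\in A_{r-1}$;*
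- *$\mathsf s$ samples from $\mathcal D^\omega$, for $\omega\sim\mathcal Q(\tau_{r-1})$.*

*Proof.* At a fixed location $z$, all $X\in A_{r-1}$ have the same value, which we call $x_z$. The group $T_{r-1}$ constrains the bottom layer according to $\sigma_{r-1}$. By (F4), every secret in the support of $\mathcal Q(\tau_{r-1})$ therefore satisfies
$$Y(z)=\langle\Lambda(z),x_z\rangle\quad\text{and}\quad y_z=H_zx_z\qquad\text{for all fixed }z.\tag{9}$$
The maps $H_z$, and the values $y_z$ at unfixed locations, are uniform, mutually independent, and independent of $(\Lambda,Y)$.

In both experiments the sampled locations are uniform and independent of the instance. Put $p:=\frac12\log q$. The probability that some location occurs at least $p$ times is at most
$$N\Big(\frac{e\,\mathsf s}{Np}\Big)^p\le N2^{-p}=1/N.$$
Fix a sequence of locations in which this does not happen. We compare both experiments to a reference experiment in which the functions $\varphi$ are independent. They are uniform subject to $\varphi(x_z)=0$ at fixed locations, and uniform at all other locations.

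*The no-instance.* Except with probability $N2^p/q=1/N$, the values $\beta$ used at each location are linearly independent over $\mathbb F_2$. In that case the second terms in (2) have exactly the reference distribution. The first terms are independent of them, and by (9) they vanish at $x_z$ when $z$ is fixed. Adding them leaves the distribution unchanged.

*The yes-instance.* Given $X$, the density with respect to the reference is the product of $2\cdot\mathbf 1[\varphi(X(z))=0]$ over the samples at unfixed locations. For a uniform affine function $\varphi$,
$$4\Pr[\varphi(x)=\varphi(x')=0]=\begin{cases}2&\text{if }x=x',\\1&\text{otherwise.}\end{cases}$$
By Item 2 of Claim 4.9 and by Lemma 4.8, the second moment of the mixture's density is at most
$$\mathbb E_{X,X'}\big[2^{128p\cdot a(X'-X)}\big]=\mathbb E_{X,X'}\big[q^{64a(X'-X)}\big]\le1+2/q.$$
By (1), the distance to the reference is at most $1/N$. Adding the three errors proves the lemma. ∎

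### 4.6 The cheating prover

*Proof of Lemma 4.1.* Let $\mathcal P_j$ be the joint distribution of $(\tau_j,\omega)$, where $\tau_j$ comes from the honest experiment and $\omega\sim\mathcal Q(\tau_j)$. Consider the following attack.

1. *Choose the input.* Draw $(\tau_0,\omega)\sim\mathcal P_0$. The input is $\mathcal D^\omega$, and it does not change from now on.
2. *Open.* If $k$ is odd, send the message $\pi_0$ contained in $\tau_0$.
3. *Reply.* On receiving $\rho_j$, draw $\tau_j$ from $\mathcal P_j$ conditioned on $(\tau_{j-1},\rho_j,\omega)$, and send its message $\pi_j$. If this condition has probability zero, act arbitrarily.

We claim that in this attack $(\tau_j,\omega)$ is within distance $jq^{-1/2}$ of $\mathcal P_j$. By Lemma 4.11, the distribution $\mathcal P_{j-1}$, extended by a fresh challenge $\rho_j$, is within $q^{-1/2}$ of the marginal of $\mathcal P_j$ on $(\tau_{j-1},\rho_j,\omega)$. Step 3 maps that marginal to $\mathcal P_j$ and cannot increase distances. The claim follows by induction.

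The tester's decision depends only on the transcript, the samples, and its private coins. In the honest experiment it accepts with probability at least $2/3$. By (7), Lemma 4.14, and the claim above, it accepts in the attack with probability at least
$$\frac23-0.01-\frac3N-rq^{-1/2}>0.6.$$

On the other hand, by (7) and Claims 4.13 and 4.2, the input is $1/10$-far from $\Pi_{k,t}$ except with probability $0.01+1/N$. For each fixed $(\tau_0,\omega)$, the attack is a legal randomized prover strategy. Soundness therefore bounds the acceptance probability by
$$\frac13+0.01+\frac1N<0.4,$$
a contradiction. ∎

This completes the proof of Theorem 3.1. A tester without a prover is in particular a $k$-message tester, so Theorem 2.1 gives the following.

**Corollary 4.15.** *Fix $k\ge1$ and $\varepsilon=1/10$. Testing $\Pi_{k,t}$ without a prover has sample complexity $\Theta(t^2\log t)$. Its $k$-message AM complexity is also $\Theta(t^2\log t)$, while its $(k+1)$-message AM complexity is $O(t\log t)$.*

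## 5 A hierarchy in the query model

In the query model, the verifier first takes part in a public-coin interaction. It then queries bits of its input, adaptively and with private coins.

**Theorem 5.1.** *Fix $k\ge1$. For every power of two $t\ge2$ there is a promise problem on $Nq^{r\ell}$ bits that has a $(k+1)$-message public-coin protocol with communication $O(t\log t)$ and one query. Every $k$-message public-coin protocol for it with at most $t^8$ queries has communication $\Omega(t^2\log t)$.*

*Proof.* An input $w$ has one bit $w(z,x)$ for each location $z$ and each $x\in\Sigma$. Modify Step 3 of the path game: choose $b\in L_{r+1}$ uniformly, and replace the check on $\varphi$ by
$$w\big((v_r,b),X_{v_r}(b)\big)=1.$$
The problem is to distinguish inputs of value $1$ from inputs of value at most $1/10$. The game itself gives the upper bound.

For the lower bound, define two families of inputs.

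- For a labeling $X$, let $w^X(z,x)=1$ exactly when $x=X(z)$. This input has value $1$.
- For a secret $\omega$, let $w^\omega(z,x)=1$ exactly when $\langle\Lambda(z),x\rangle=Y(z)$ and $H_zx=y_z$. Under the hypothesis of Claim 4.2, inequality (3) shows that this input has value at most $1/10$.

Suppose that the communication satisfies the first bound of Lemma 4.1. Sections 4.2–4.4 apply unchanged, so we need only a replacement for Lemma 4.14.

Fix a final history with a small state, and fix the verifier's private coins. Run the verifier on the reference input whose only ones are at the pairs $(z,x_z)$ with $z$ fixed. Consider any bit $(z,x)$ that it queries.

By (9) and the randomness of $H$ and $y$, this bit differs in $w^\omega$ with probability at most $1/q$. It differs in $w^X$ only if $z$ is unfixed and $X(z)=x$. This also has probability at most $1/q$: if some labeling in $A_{r-1}$ takes the value $x$ at $z$, apply Lemma 4.8 and Item 2 of Claim 4.9 to that labeling.

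The verifier makes at most $t^8\le q/100$ queries, so its acceptance probabilities in the two experiments differ by at most $0.02$. The argument of Section 4.6, with $0.02$ in place of $3/N$, gives the same contradiction. ∎

## A Proof of Proposition 2.2

Write $W=fW'$, where the entries of $W'$ have degree $m':=m-\deg f$ and no common factor. It suffices to show that $G\mapsto\langle G,W'\rangle$ maps onto $R_{d+m'}$, since $fR_{d+m'}$ has codimension $\deg f$ in $R_{d+m}$.

Ranks and greatest common divisors are unchanged by field extension, so we may assume that $\mathbb F$ is algebraically closed. Let $p$ be a nonzero entry of $W'$. No projective root of $p$ is a root of all the entries. Since $\mathbb F$ is infinite, some nonzero linear combination $p'$ of the entries is therefore coprime to $p$.

On $R_d^2$, the map $(G,G')\mapsto Gp+G'p'$ has kernel $\{(p'U,-pU):U\in R_{d-m'}\}$. Its rank is thus
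$$2(d+1)-(d-m'+1)=d+m'+1=\dim R_{d+m'}.\qquad∎$$
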